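# Fitting Generic Kronecker Layers with ZipMoE: The Optimal Cost Is Governed by Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

ZipMoE (Chen et al., 2026) replaces a dense layer by a blockwise low-rank factorization with small mixing matrices. Its analysis concentrates on the first of three variants and leaves the comparison with Kronecker layers open. We determine, up to absolute constants, the FLOP budget that a single ZipMoE layer of each variant needs to approximate a Kronecker product $X\otimes Y$ arbitrarily well. Let $Y$ be an invertible $m\times m$ matrix, let $X$ be a generic $p\times p$ matrix with $p=n^2m$, and put $d=pm$. Over all block counts and ranks, the optimal budget is $\Theta(p^2m)$ for ZipMoE-I and $\Theta(d\,B(n,m))$ for ZipMoE-II and ZipMoE-III. Here $B(n,m)$ is the border rank of multiplying an $n\times n$ matrix by an $n\times m$ matrix. For $n=m$, these budgets are $\Theta(d^{7/4})$ and $d^{1+\omega/4+o(1)}$, where $\omega$ is the matrix multiplication exponent. For Gaussian $X$, orthogonal $Y$ and sufficiently many blocks, we also identify the optimal relative test error of ZipMoE-II at smaller ranks.

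## 1 INTRODUCTION

Fully connected layers account for much of the memory and arithmetic of large language models. A common remedy is to restrict their weights to a structured family, such as low-rank matrices, Monarch matrices (Dao et al., 2022) or Kronecker products (Edalati et al., 2025). To choose between two families, one would like to know what budget the first needs to reproduce the second.

Chen et al. (2026) introduced the ZipMoE family. They prove that ZipMoE-I is more expressive than low-rank factorization, and they report that ZipMoE outperforms Kronecker layers in experiments at equal budgets. They ask for a theory that covers ZipMoE-II, ZipMoE-III and the Kronecker baseline.

We determine what it costs ZipMoE to simulate a Kronecker layer. One direction is simple, since ZipMoE-II can run a fast matrix multiplication algorithm inside each block. The difficulty lies in the converse. Every block row and block column has its own basis, and these bases may depend on the target in any way. In the regime of interest they contain enough parameters to store the whole target. We show that, on generic targets, this freedom lowers the optimal cost by at most a constant factor.

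Our contributions are the following. Throughout, $X$ is $p\times p$, $Y$ is $m\times m$ and invertible, and lower bounds hold for almost every $X$.

- Suppose that a ZipMoE layer approximates $X\otimes Y$ arbitrarily well at cost at most $p^2m/500$. We prove that it is not of type I, and that its rank is at least a constant times the border rank of the matrix product performed by one block.
- For $p=n^2m$, we determine the optimal cost of all three variants up to constants. This separates ZipMoE-I from ZipMoE-II by a polynomial factor in FLOPs. It also shows that the conjecture $\omega=2$ is equivalent to a statement about the expressivity of ZipMoE-II.
- For Gaussian $X$ and orthogonal $Y$, we show that the relative test error of ZipMoE-II converges to the low-rank approximation error of the matrix multiplication tensor. Here the block size and rank are fixed and the number of blocks grows.

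Section 2 discusses earlier work, and Section 3 states the results. Sections 4 and 5 give conclusions and limitations. The theorems are proved in the appendices.

## 2 RELATED WORK

**Parameter-Efficient Structured Matrices.** ZipMoE-II has the same parameterization as the BLAST matrices of Lee et al. (2024), who show that it contains low-rank, block-diagonal and block low-rank matrices. Chen et al. (2026) determine the largest rank of a ZipMoE matrix. They also bound the error of ZipMoE-I from below by blockwise singular values. For a square target with blocks of size $b$, neither result excludes any rank $r\ge b$. Our bounds concern this range.

**Fast Matrix Multiplication.** We refer to Bürgisser et al. (1997) for rank, border rank and the exponent $\omega$. Alman et al. (2025) prove $\omega<2.372$, and a recent preprint (OpenAI, 2026) gives $\omega\le 9/4$. The dual exponent satisfies $\alpha>0.321$ (Vassilevska Williams et al., 2024). Bilinear algorithms have been built into network layers by Tschannen et al. (2018), and tile by tile by Ailon et al. (2025). Our upper bound is this standard construction. Our main contribution is the matching lower bound.

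**Lower Bound Techniques.** Differentiating a circuit with respect to its constants produces a bilinear algorithm. We regard this as folklore from the study of preconditioning (cf. Winograd, 1970). Applied to a whole layer, it is too weak for our purpose (Remark 3). We localize the derivative to one block by freezing a few randomly chosen block rows and columns.

The argument uses three known tools. The first is Whitney stratification (Bochnak et al., 1998). The second combines maximal-volume bases (Goreinov and Tyrtyshnikov, 2001) with leave-one-out averaging (cf. Gärtner and Welzl, 2001). The third is degeneration to Borel-fixed subspaces, as in the border substitution method of Landsberg and Michałek (2018).

## 3 MAIN RESULT

### 3.1 Model Description

**ZipMoE Layers.** All matrices are real. Let $K$ divide $d$, and cut a $d\times d$ matrix into $K\times K$ contiguous blocks of size $b=d/K$. A ZipMoE layer of rank $r$ has blocks

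$$\hat W_{ij}=U_iM_{ij}V_j,\qquad U_i\in\mathbb R^{b\times r},\quad M_{ij}\in\mathbb R^{r\times r},\quad V_j\in\mathbb R^{r\times b}.$$

The variants differ in the mixing matrices:

- **ZipMoE-I:** $M_{ij}$ is a multiple of the identity, with one parameter.
- **ZipMoE-II:** $M_{ij}$ is diagonal, with $r$ parameters.
- **ZipMoE-III:** $M_{ij}$ is a diagonal matrix plus an outer product of two vectors, with $3r$ parameters.

An *architecture* is a choice of variant, $K$ and $r$. Its *cost* is

$$(2d+K^2)\,r .$$

This is the number of multiplications in a forward pass of ZipMoE-I or ZipMoE-II, and the number of parameters of ZipMoE-II. For ZipMoE-III, both counts are within a factor three of the cost.

As in Chen et al. (2026), the test error on a target $W$ is

$$R(W)=\inf_{\hat W}\ \mathbb E_{x\sim\mathcal N(0,I)}\|\hat Wx-Wx\|_2^2=\inf_{\hat W}\|\hat W-W\|_F^2 .$$

An architecture *fits* $W$ if $R(W)=0$. The infimum need not be attained, so our lower bounds also cover sequences of layers with diverging weights.

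**Kronecker Layers.** Our targets are $W=X\otimes Y$, with $X\in\mathbb R^{p\times p}$, $Y\in\mathbb R^{m\times m}$ and $d=pm$. When $p\ge m$, such a layer has $\Theta(p^2)$ parameters, and its usual evaluation takes $\Theta(p^2m)$ operations.

**Matrix Multiplication.** Identify $\mathbb R^{nm}$ with $\mathbb R^{n\times m}$, and consider the trilinear form

$$\tau_{n,m}(x,z,y)=x^\top(z\otimes I_m)\,y=\sum_{a,a'\in[n]}\ \sum_{l\in[m]}x_{al}\,z_{aa'}\,y_{a'l}.$$

A trilinear form has *rank* at most $r$ if it is a sum of $r$ products of linear forms in $x$, $z$ and $y$. It has *border rank* at most $r$ if it is a limit of such forms. Let $B(n,m)$ be the real border rank of $\tau_{n,m}$. It is monotone in both arguments. Splitting matrices into blocks gives

$$B(kn,k'm)\le k^2k'\,B(n,m),\qquad B(n,m)\le n^2m. \tag{1}$$

For fixed $\mu>0$, we have $B(n,\lceil n^\mu\rceil)=n^{\omega(\mu)+o(1)}$, where $\omega(\mu)$ is the rectangular matrix multiplication exponent (Bini, 1980; Lotti and Romani, 1983). The function $\omega(\cdot)$ is convex, and it is the same over $\mathbb R$ and $\mathbb C$. By definition, $\omega=\omega(1)$ and $\alpha=\max\{\mu:\omega(\mu)=2\}$.

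### 3.2 Expressivity Analysis

We first consider the rank needed at a given number of blocks.

**Theorem 1** (Rank needed for Kronecker layers, proof in Appendix A). *Fix $p,m\ge1$ and an invertible $Y\in\mathbb R^{m\times m}$. Item (i) holds for every $X\in\mathbb R^{p\times p}$. Items (ii) and (iii) hold for Lebesgue-almost every $X$.*

*(i) Construction: If $p=Kn$, then ZipMoE-II with rank $B(n,m)$ fits $X\otimes Y$.*

*(ii) Lower bound: If an architecture of cost at most $p^2m/500$ fits $X\otimes Y$, then it is not ZipMoE-I, and*

$$r\ \ge\ \tfrac1{96}\,B(\lceil p/K\rceil,m).$$

*(iii) Exact rank: If $p=Kn$ and $K>2nm\,(B(n,m)-1)$, then the least rank at which ZipMoE-II fits $X\otimes Y$ is exactly $B(n,m)$.*

**Remark 1.** Take $n=m=2$ and $K\ge49$. The blocks are $4\times4$, so rank considerations allow $r=4$. The true answer is $r=7$, because $B(2,2)=7$ (Strassen, 1969; Landsberg, 2006). An optimal layer runs Strassen's algorithm.

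Item (ii) does not require $K$ to divide $p$. We can therefore optimize over all architectures.

**Theorem 2** (Optimal cost, proof in Appendix B). *Let $n,m\ge1$, $p=n^2m$ and $d=pm$, and let $Y\in\mathbb R^{m\times m}$ be invertible. Let $C_{\rm I}$, $C_{\rm II}$ and $C_{\rm III}$ be the least costs, over all $K$ and $r$, at which the three variants fit $X\otimes Y$. For almost every $X\in\mathbb R^{p\times p}$,*

$$\frac{p^2m}{500}\le C_{\rm I}\le 3p^2m,\qquad\quad \frac{d\,B(n,m)}{500}\le C_{\rm III}\le C_{\rm II}\le 3d\,B(n,m).$$

**Corollary 1.** *In the setting of Theorem 2, let $n\to\infty$.*

*(i) If $m=n$, then $C_{\rm I}=\Theta(d^{7/4})$, while $C_{\rm II}$ and $C_{\rm III}$ equal $d^{1+\omega/4+o(1)}$.*

*(ii) If $m=\lceil n^\mu\rceil$ for a fixed $\mu>0$, then ZipMoE-II fits $X\otimes Y$ with $p^{2+o(1)}$ parameters if and only if $\mu\le\alpha$. The same holds for ZipMoE-III.*

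*Proof of Corollary 1.* In (i), we have $p=n^3$ and $d=n^4$. In (ii), we have $p^2=dn^2$, so $d\,B(n,m)=p^2\,n^{\omega(\mu)-2+o(1)}$. Both claims now follow from Theorem 2. □

| Parameterization | Optimal cost |
|---|---|
| Low-rank | $\Theta(d^2)$ |
| ZipMoE-I | $\Theta(d^{7/4})$ |
| ZipMoE-II | $d^{1+\omega/4+o(1)}$ |
| ZipMoE-III | $d^{1+\omega/4+o(1)}$ |

Table 1: The cost of fitting $X\otimes Y$, for generic $X$ of size $d^{3/4}$ and invertible $Y$ of size $d^{1/4}$. Low-rank factorization needs $r=d$ because the target is invertible.

**Remark 2.** Since $\omega<2.372$, the last two rows of Table 1 are $O(d^{1.593})$. Diagonal mixing therefore saves a polynomial factor over scalar mixing, while the extra rank-one term saves at most a constant. ZipMoE-II matches the $d^{3/2}$ parameters of this Kronecker layer, up to a factor $d^{o(1)}$, exactly when $\omega=2$.

**Remark 3.** In the setting of Table 1, parameter counting and the rank bound $Kr\ge d$ each give only $\Omega(d^{3/2})$. Differentiating the whole layer gives $\Omega(B(p,m))$. However, convexity and the known bounds on $\alpha$ and $\omega$ give $\omega(1/3)<2.007$. Hence $B(p,m)=O(d^{1.51})$, and an unrestricted algorithm can apply $X\otimes Y$ within that many operations. By Corollary 1, a ZipMoE layer can do so only if $\omega\le2.04$.

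### 3.3 Theoretical Comparison: Least Squares Regression

We now ask how large the error is when the rank is too small. Define

$$\varepsilon_r(n,m)=\frac{1}{n^2m}\ \inf_{\operatorname{rank}\tau\le r}\|\tau-\tau_{n,m}\|^2,$$

where the norm is the Euclidean norm of the coefficients. This is the relative error of rank-$r$ approximation of the matrix multiplication tensor. It is positive exactly when $r<B(n,m)$.

**Theorem 3** (Test error, proof in Appendix C). *Let $p=Kn$, let $X\in\mathbb R^{p\times p}$ have independent standard Gaussian entries, and let $Y\in\mathbb R^{m\times m}$ be orthogonal. Put $W=X\otimes Y$. The test error of ZipMoE-II with parameters $K$ and $r$ satisfies*

$$\varepsilon_r(n,m)-C\sqrt{\frac{mr\log(2d)}{p}}\ \le\ \frac{\mathbb E\,R(W)}{\mathbb E\|W\|_F^2}\ \le\ \varepsilon_r(n,m),$$

*where $C$ is an absolute constant.*

For fixed $n$, $m$ and $r$, the relative error therefore tends to $\varepsilon_r(n,m)$ as $K\to\infty$. The upper bound uses the same $U_i$ and $V_j$ in every block. In this limit, learning a separate basis for each block row and column brings no gain in relative error.

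## 4 CONCLUSION

For generic Kronecker layers with $p=n^2m$, we have determined the optimal cost of all three ZipMoE variants up to constants. ZipMoE-I cannot improve the order of the usual evaluation cost. ZipMoE-II can do so by running fast matrix multiplication in each block. Neither target-dependent bases nor the richer mixing of ZipMoE-III improves on this by more than a constant factor.

## 5 LIMITATIONS AND FUTURE WORK

Our results concern one linear layer with equal contiguous blocks. They do not address training, or targets that are not Kronecker products, so they do not conflict with the experiments of Chen et al. (2026).

The bounds for ZipMoE-II and ZipMoE-III are expressed through $B(n,m)$, whose growth is unknown. We prove no new bound on $\omega$. The separation from ZipMoE-I concerns FLOPs only, since with $K=p$ that variant stores $X\otimes Y$ in $p^2+2pm^2$ parameters.

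Three questions remain. First, Theorem 1(ii) does not determine the rank at values of $K$ for which the cost exceeds $p^2m/500$, and this includes small $K$. Second, Theorem 3 is informative only when $p\gg mr\log d$, and we do not know a version of Theorem 2 for constant relative error. Third, stacked layers might be cheaper than a single layer.

## A PROOF OF THEOREM 1

Convergence of subspaces means convergence of their orthogonal projections. Every sequence of subspaces has a convergent subsequence of constant dimension.

We begin with three lemmas. The first turns approximation into a statement about derivatives.

**Lemma 1.** *Let $\Phi:\mathbb R^P\to\mathbb R^N$ be a polynomial map, let $\Sigma$ be the closure of its image, and let $\mathcal M\subseteq\mathbb R^N$ be a linear subspace. Suppose that $\Sigma\cap\mathcal M$ has positive measure in $\mathcal M$. Then there are points $\theta_\nu\in\mathbb R^P$ and linear maps $\lambda_\nu:\mathcal M\to\mathbb R^P$ such that*

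$$D\Phi(\theta_\nu)\,\lambda_\nu(w)\to w\qquad\text{for all }w\in\mathcal M .$$

*Proof.* Let $\rho$ be the largest rank of $D\Phi$. The set $\Sigma$ is semialgebraic of dimension $\rho$. By Bochnak et al. (1998, Section 9.7), it has a finite partition into smooth semialgebraic manifolds, called strata, with two properties:

- The set $\Sigma\cap\mathcal M$ is a union of strata.
- Whitney's condition (a) holds. That is, if points $w_\nu$ of one stratum converge to a point $w$ of a stratum $S$, and their tangent spaces converge to $T$, then $T\supseteq T_wS$.

Some stratum $S\subseteq\mathcal M$ has positive measure in $\mathcal M$. Fix $w_0\in S$. Then $T_{w_0}S=\mathcal M$.

The preimages of the strata are finitely many semialgebraic sets covering $\mathbb R^P$, so the union of their interiors is dense. Let $\Omega$ be the part of this union where $D\Phi$ has rank $\rho$. It is dense as well. For $\theta\in\Omega$, the image of $D\Phi(\theta)$ lies in the tangent space of the stratum through $\Phi(\theta)$. The two spaces are equal, since that stratum has dimension at most $\rho$.

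Choose $\theta_\nu\in\Omega$ with $\Phi(\theta_\nu)\to w_0$. Along a subsequence, these points lie in one stratum and the spaces $T_\nu=\operatorname{im}D\Phi(\theta_\nu)$ converge. Their limit contains $\mathcal M$ by condition (a). Let $\lambda_\nu$ be the pseudoinverse of $D\Phi(\theta_\nu)$, restricted to $\mathcal M$. Then $D\Phi(\theta_\nu)\lambda_\nu(w)$ is the projection of $w$ onto $T_\nu$, which tends to $w$. □

The second lemma says that most of a random block can be expressed through a few other random blocks, with bounded coefficients.

**Lemma 2.** *Let $F_1,\dots,F_K\in\mathbb R^{r\times b}$ and $t<K$. For every $t$-element set $J\subset[K]$ and every $j\notin J$, one can choose a subspace $\mathcal Y(J,j)\subseteq\mathbb R^b$ so that:*

*(a) Each $y\in\mathcal Y(J,j)$ satisfies $F_jy=\sum_{k\in J}F_ky_k$ for some vectors $y_k$ with $\|y_k\|_\infty\le\|y\|_1$.*

*(b) For a uniformly random pair $(J,j)$, the expected codimension of $\mathcal Y(J,j)$ is at most $r/(t+1)$.*

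*Proof.* For each $(t+1)$-element set $H$, consider all columns of the matrices $F_k$ with $k\in H$. Among them, fix a basis of their span that has maximal volume. By Cramer's rule, every one of these columns has coefficients in $[-1,1]$ in this basis. Let $r_k$ be the number of basis columns taken from $F_k$. Then $\sum_{k\in H}r_k\le r$.

For $j\in H$, the coefficients of $F_jy$ are linear in $y$ and at most $\|y\|_1$ in absolute value. Let $\mathcal Y(H\setminus\{j\},j)$ be the subspace on which the $r_j$ coefficients belonging to columns of $F_j$ vanish. This gives (a), with codimension at most $r_j$. Given $H=J\cup\{j\}$, the index $j$ is uniform in $H$, which gives (b). □

The third lemma says that matrix multiplication survives restriction to large subspaces. Call a class of trilinear forms *closed* if it is preserved by limits and by linear substitutions in each argument. We use two such classes: the forms of border rank at most a given number, and the forms $\ell(z)\beta(x,y)$ with $\ell$ linear and $\beta$ bilinear.

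**Lemma 3.** *Let $\mathcal X,\mathcal Y\subseteq\mathbb R^{n\times m}$ have codimension less than $nm/16$, and let $\mathcal Z\subseteq\mathbb R^{n\times n}$ have codimension less than $n^2/16$. If a closed class contains the restriction of $\tau_{n,m}$ to $\mathcal X\times\mathcal Z\times\mathcal Y$, then it contains $\tau_{\lceil n/2\rceil,\lceil m/2\rceil}$.*

*Proof.* Call a triple of subspaces of the given dimensions *good* if the restriction of $\tau_{n,m}$ to it lies in the class. Limits of good triples are good, as one sees by choosing convergent bases. In matrix notation $\tau_{n,m}=\operatorname{tr}(x^\top zy)$, so goodness is also preserved by the maps

$$(x,z,y)\mapsto(gxh,\ g^{-\top}z\,g'^{-1},\ g'y\,h^{-\top}),\qquad g,g'\in GL_n,\quad h\in GL_m .$$

First take $g,g',h$ diagonal, with entries that are powers of $s$ with rationally independent exponents. In each of the three spaces, distinct coordinates are then scaled by distinct powers of $s$. As $s\to\infty$, each subspace converges to the coordinate subspace given by the pivots of its echelon form. So there is a good triple of coordinate subspaces. We view each of them as a set of occupied cells in a grid.

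Next take $g=I+se_ae_{a+1}^\top$, with $g'$ and $h$ equal to the identity, and let $s\to\infty$. The limit is again a good triple of coordinate subspaces. In $\mathcal X$, each occupied cell $(a+1,l)$ moves to $(a,l)$ if that cell is vacant. In $\mathcal Z$, each occupied cell $(a,a')$ moves to $(a+1,a')$ if that cell is vacant. The same choice for $g'$ or $h$ gives corresponding moves in the other two indices.

In each grid and each index, the direction of movement is fixed. After finitely many steps we therefore reach a good triple in which no cell can move. Every vacant cell is then the corner of an entirely vacant rectangle that extends to a corner of its grid.

Call $a\in[n]$ *central* if $\min\{a,n+1-a\}\ge n/4$, and define central indices in $[m]$ in the same way. There are at least $\lceil n/2\rceil$ and $\lceil m/2\rceil$ of them, respectively. A vacant cell with two central indices would force at least $1/16$ of its grid to be vacant, contrary to the hypothesis. So all such cells are occupied, and restricting to them proves the lemma. □

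*Proof of Theorem 1.* Multiplying a block row on the left by a fixed matrix preserves the form of a ZipMoE layer. Whenever the block size is a multiple of $m$, we may therefore multiply each block row by $I\otimes Y^{-1}$ and assume that $Y=I_m$.

**Proof of Item (i).** By the definition of $r=B(n,m)$, the linear map $z\mapsto z\otimes I_m$ is a limit of maps

$$z\mapsto\sum_{c=1}^r\ell_c(z)\,u_cv_c^\top. \tag{2}$$

Let every $U_i$ have columns $u_c$, let every $V_j$ have rows $v_c^\top$, and set $M_{ij}=\operatorname{diag}(\ell_c(X_{ij}))_c$. Here $X_{ij}$ denotes the $(i,j)$ block of $X$ of size $n\times n$. The resulting layers converge to $X\otimes I_m$.

**Setup for Items (ii) and (iii).** There are countably many architectures, and each fits a closed set of matrices $X$. We discard those of these sets that have measure zero. It then suffices to prove the lower bounds for an architecture that fits a set of positive measure.

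Let $\Phi$ be the map from the parameters to the layer. Its derivative in a direction $\dot\theta$ has blocks

$$\dot W_{ij}=\dot U_iF_{ij}+G_{ij}\dot V_j+S_{ij}, \tag{3}$$

where

$$F_{ij}=M_{ij}V_j,\qquad G_{ij}=U_iM_{ij},\qquad S_{ij}=U_i\dot M_{ij}V_j .$$

For ZipMoE-II and ZipMoE-III, every partial derivative of $M_{ij}$ has rank at most one. For ZipMoE-I, there is only one partial derivative. This gives the following observation.

(∗) *Fix the point at which the derivative is taken, and let $\dot\theta$ depend linearly on $z$. Then the trilinear form $x^\top S_{ij}y$ has rank at most $r$ for ZipMoE-II and at most $3r$ for ZipMoE-III. For ZipMoE-I, it has the form $\ell(z)\beta(x,y)$.*

**Proof of Item (ii).**

*Step 1: Aligning the blocks.* The architecture fits some invertible matrix, and its layers have rank at most $Kr$. Hence $r\ge b$. The cost hypothesis reads $(2d+K^2)r\le pd/500$. Since $d=Kb$, we obtain

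$$r\le \frac p{1000},\qquad Kr\le\frac{pb}{500},\qquad K\le\frac p{500}. \tag{4}$$

The indices of $X\otimes Y$ form $p$ consecutive groups of size $m$. Each block of $b$ indices contains at least $n_0=\lfloor p/K\rfloor-1$ complete groups. Keep exactly $n_0$ groups in each block, and delete all other rows and columns.

After removing $Y$, we obtain an architecture with the same variant, $K$ and $r$, and with block size $b_0=n_0m$. It fits a subset of positive measure of

$$\mathcal M=\{Z\otimes I_m: Z\in\mathbb R^{Kn_0\times Kn_0}\}.$$

By (4), we have $n_0\ge p/(2K)$ and $b_0\ge b/2$. We identify $Z$ with $Z\otimes I_m$, and we take $\theta_\nu$ and $\lambda_\nu$ from Lemma 1 for this architecture.

*Step 2: Choosing rows and columns to freeze.* Put $t=\lfloor64r/b_0\rfloor$. Then

$$t\le \frac{128r}{b}\le\frac{128K}{1000\,m}\le \frac K2 .$$

At the point $\theta_\nu$, apply Lemma 2 to $(F_{ij})_j$ for each $i$, and to $(G_{ij}^\top)_i$ for each $j$. Choose $t$-element sets $I,J\subset[K]$ independently and uniformly. For $i\notin I$ and $j\notin J$, the first application gives a subspace $\mathcal Y^\nu_{ij}$ associated with $(J,j)$. The second gives a subspace $\mathcal X^\nu_{ij}$ associated with $(I,i)$. By Lemma 2(b), some choice of $I$ and $J$ satisfies

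$$\frac1{(K-t)^2}\sum_{i\notin I,\ j\notin J}\frac{\operatorname{codim}\mathcal X^\nu_{ij}+\operatorname{codim}\mathcal Y^\nu_{ij}}{b_0}\ \le\ \frac{2r}{(t+1)b_0}\ <\ \frac1{32}. \tag{5}$$

Pass to a subsequence along which $I$ and $J$ are constant and these subspaces converge. Call the limits $\mathcal X_{ij}$ and $\mathcal Y_{ij}$. They also satisfy (5).

*Step 3: Freezing.* Call a parameter *frozen* if it belongs to $U_i$ with $i\in I$, to $V_j$ with $j\in J$, or to $M_{ij}$ with $i\in I$ or $j\in J$. By (4), the number $q$ of frozen parameters satisfies

$$q\le2tb_0r+6tKr\le128r^2+\frac{768Kr^2}{b}\le\frac{1664}{10^6}\,p^2 .$$

Let $\mathcal M_0\subseteq\mathcal M$ consist of the matrices that vanish on the block rows in $I$ and the block columns in $J$. Its dimension is $(K-t)^2n_0^2\ge p^2/16$. Thus $q<\dim\mathcal M_0/32$.

Let $\mathcal N_\nu$ be the set of $Z\in\mathcal M_0$ for which all frozen coordinates of $\lambda_\nu(Z)$ vanish. It is a subspace of codimension at most $q$ in $\mathcal M_0$. Pass to a subsequence with $\mathcal N_\nu\to\mathcal N$, and put $\mathcal Z_{ij}=\{Z_{ij}:Z\in\mathcal N\}$. Since $\mathcal N\subseteq\bigoplus\mathcal Z_{ij}$,

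$$\frac1{(K-t)^2}\sum_{i\notin I,\ j\notin J}\frac{\operatorname{codim}\mathcal Z_{ij}}{n_0^2}\ \le\ \frac{q}{\dim\mathcal M_0}\ <\ \frac1{32}. \tag{6}$$

Adding (5) and (6), we find $i\notin I$ and $j\notin J$ for which $\mathcal X_{ij}$, $\mathcal Z_{ij}$ and $\mathcal Y_{ij}$ meet the codimension bounds of Lemma 3. Fix this block.

*Step 4: The outer factors drop out.* Choose a linear map $z\mapsto Z$ from $\mathcal Z_{ij}$ to $\mathcal N$ with $Z_{ij}=z$. Given $(x,z,y)\in\mathcal X_{ij}\times\mathcal Z_{ij}\times\mathcal Y_{ij}$, let $x_\nu$, $Z_\nu$ and $y_\nu$ be the projections of $x$, $Z$ and $y$ onto $\mathcal X^\nu_{ij}$, $\mathcal N_\nu$ and $\mathcal Y^\nu_{ij}$.

Apply (3) at $\theta_\nu$ in the direction $\dot\theta=\lambda_\nu(Z_\nu)$, which is linear in $z$. The convergence in Lemma 1 holds in operator norm, because $\mathcal M$ is finite-dimensional. Since $Z_\nu\to Z$, we get $\dot W\to Z\otimes I_m$.

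For $k\in J$, both $\dot V_k$ and $\dot M_{ik}$ vanish. Hence

$$\dot U_iF_{ik}=\dot W_{ik}\to Z_{ik}\otimes I_m=0 .$$

Lemma 2(a) provides vectors $y_{\nu,k}$, bounded uniformly in $\nu$, such that

$$\dot U_iF_{ij}\,y_\nu=\sum_{k\in J}\dot U_iF_{ik}\,y_{\nu,k}\to0 .$$

In the same way, $G_{kj}\dot V_j=\dot W_{kj}\to0$ for $k\in I$, and so $x_\nu^\top G_{ij}\dot V_j\to0$. Substituting into (3) gives

$$x_\nu^\top S_{ij}\,y_\nu\ \to\ x^\top(z\otimes I_m)\,y=\tau_{n_0,m}(x,z,y).$$

The left side is a trilinear form in $(x,z,y)$ of the kind described in (∗).

*Step 5: Conclusion.* Apply Lemma 3, and write $n_1=\lceil n_0/2\rceil$ and $m_1=\lceil m/2\rceil$.

For ZipMoE-I, the lemma says that $\tau_{n_1,m_1}$ depends on $z$ through a single linear form. This is impossible, because $n_1\ge2$ and $z\mapsto z\otimes I_{m_1}$ is injective.

For the other variants, it gives $B(n_1,m_1)\le3r$. We have $\lceil p/K\rceil\le n_0+2\le4n_1$ and $m\le2m_1$. Inequality (1) therefore yields $B(\lceil p/K\rceil,m)\le32\cdot3r=96r$.

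**Proof of Item (iii).** Item (i) gives the upper bound. Suppose that ZipMoE-II with $r\le B(n,m)-1$ fits a set of positive measure. The hypothesis on $K$ gives $2dr=2Knmr<K^2$.

Apply Lemma 1 to $\mathcal M=\{Z\otimes I_m:Z\in\mathbb R^{p\times p}\}$. Let $\mathcal N_\nu\subseteq\mathcal M$ be the subspace on which the $2dr$ coordinates of $\lambda_\nu$ belonging to the $U_i$ and $V_j$ vanish. Pass to a limit $\mathcal N$. Its codimension is less than $K^2$, so its projection to some block $(i,j)$ is all of $\mathbb R^{n\times n}$.

For $z\in\mathbb R^{n\times n}$, define $\dot\theta$ as in Step 4. Now (3) reads $S_{ij}=\dot W_{ij}$, and this tends to $z\otimes I_m$. By (∗), we get $B(n,m)\le r$, a contradiction. □

## B PROOF OF THEOREM 2

*Proof.* **Upper bounds.** For ZipMoE-I, take $K=p$, $r=m$, $U_i=Y$ and $V_j=I_m$, and use the entries of $X$ as the mixing scalars. The cost is $(2pm+p^2)m\le3p^2m$.

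For ZipMoE-II, take $K=nm$, so that $K^2=d$ and $p=Kn$. Theorem 1(i) gives cost $3d\,B(n,m)$. Every ZipMoE-II layer is a ZipMoE-III layer, so $C_{\rm III}\le C_{\rm II}$.

**Lower bounds.** The bound on $C_{\rm I}$ is part of Theorem 1(ii). Now consider any architecture that fits $X\otimes Y$. By (1),

$$p^2m=d\,n^2m\ge d\,B(n,m).$$

So we are done if the cost exceeds $p^2m/500$. Otherwise, Theorem 1(ii) gives $r\ge B(n',m)/96$, where $n'=\lceil p/K\rceil$.

*Case 1: $n'\ge n$.* The cost is at least $2dr\ge d\,B(n,m)/48$.

*Case 2: $n'<n$.* Using (1), $n'\ge p/K$ and $p^2=dn^2$, we get

$$B(n,m)\le\Big\lceil\frac n{n'}\Big\rceil^2B(n',m)\le\frac{4n^2K^2}{p^2}\,B(n',m)=\frac{4K^2}{d}\,B(n',m).$$

The cost is therefore at least $K^2r\ge d\,B(n,m)/384$. □

## C PROOF OF THEOREM 3

*Proof.* Multiplication by $I\otimes Y^\top$ preserves the Frobenius norm, so we may assume that $Y=I_m$. We have $\mathbb E\|W\|_F^2=p^2m$.

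**Upper bound.** Let $\tau$ be any trilinear form of rank at most $r$, and use the corresponding map (2) in every block. The expected squared error is $K^2\|\tau-\tau_{n,m}\|^2$. Taking the infimum over $\tau$ gives $\mathbb E\,R(W)\le p^2m\,\varepsilon_r$.

**Lower bound.** We may assume that $r<n^2m$, since otherwise $\varepsilon_r=0$. In particular, $r\le b^2$.

Let $u_{ic}$ be the columns of $U_i$, let $v_{jc}^\top$ be the rows of $V_j$, and put $E_{ij}=\operatorname{span}\{u_{ic}v_{jc}^\top:c\in[r]\}$. For a dense set of pairs $(U,V)$, every $E_{ij}$ has dimension $r$. By continuity, restricting to this set does not change $R(W)$.

For fixed $(U,V)$, minimizing over the mixing matrices leaves the error

$$\sum_{i,j}\operatorname{dist}^2(X_{ij}\otimes I_m,E_{ij})=m\,\xi^\top Q\,\xi .$$

Here $\xi\in\mathbb R^{p^2}$ lists the entries of $X$, and $Q=Q(U,V)$ satisfies $0\preceq Q\preceq I$. Projecting the slices $e_ae_{a'}^\top\otimes I_m$ of $\tau_{n,m}$ onto $E_{ij}$ produces a form of rank at most $r$. Therefore

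$$m\operatorname{tr}Q=\sum_{i,j}\sum_{a,a'}\operatorname{dist}^2(e_ae_{a'}^\top\otimes I_m,E_{ij})\ge p^2m\,\varepsilon_r .$$

We next cover the family of matrices $Q$. By the Gram matrix formula for a projection, each entry of $Q$ is a ratio $f/g$ of polynomials of degree at most $4r$ in the $2dr$ entries of $(U,V)$, with $g>0$. Consider the polynomials $f-\gamma g$, for all entries and all $\gamma\in p^{-3}\mathbb Z\cap[-1,1]$. There are at most $3p^7$ of them.

Any $s$ polynomials of degree at most $D$ in $k$ variables have at most $(C_0sD)^k$ sign patterns, for an absolute constant $C_0$ (Warren, 1968; Pollack and Roy, 1993). Hence the number $N$ of patterns that occur satisfies $\log N\le C_1dr\log(2d)$. Two matrices $Q$ with the same pattern differ by at most $p^{-3}$ in each entry, and so by at most $1/p$ in operator norm. Choose representatives $Q_1,\dots,Q_N$.

Let $q_l$ be the eigenvalues of $Q_k$. For $s\ge0$,

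$$\log\mathbb E\,e^{s(\operatorname{tr}Q_k-\xi^\top Q_k\xi)}=\sum_l\Big(sq_l-\tfrac12\log(1+2sq_l)\Big)\le s^2p^2 .$$

Jensen's inequality and optimization over $s$ give

$$\mathbb E\max_k\big(\operatorname{tr}Q_k-\xi^\top Q_k\xi\big)\le2p\sqrt{\log N}.$$

Replacing $Q$ by its representative changes the quadratic form by at most $\|\xi\|^2/p$, which has expectation $p$. It follows that

$$\frac{\mathbb E\,R(W)}{m}\ \ge\ p^2\varepsilon_r-2p\sqrt{C_1dr\log(2d)}-p .$$

Dividing by $p^2$ and using $d=pm$ completes the proof. □
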